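# Hölder Duality and a Thermostat Controller for LEQG Covariance Steering in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least entropic risk of the quadratic cost needed to steer a linear stochastic system exactly between two Gaussians in $\mathbb R^n$. The noise and input channels are matched, and controllers may use memory and randomization. For well-conditioned data with a nondegenerate terminal gain, and for risk parameters $\theta$ in a neighborhood of zero that does not depend on $n$, we determine this value up to an additive $O(\log n)$. The value itself is of order $n$. The formula comes from a Riccati equation with a shifted risk parameter and is explicit up to one scalar equation. It is achieved, within that error, by a nonlinear controller with a thermostat variable that keeps the terminal law exact. For many copies of such a system and small $\theta>0$, every linear controller loses an amount of order $\theta n$. For copies of any controllable matched system, we also find the limiting value per copy for every $\theta<0$.

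## I. Introduction

For the quadratic cost
$$C:=\frac12\int_0^1\left(x_t^\top Q_tx_t+|u_t|^2\right)\mathrm dt\tag{1}$$
and the entropic risk $\mathcal R_\theta(U):=\theta^{-1}\log\mathbb E e^{\theta U}$, with $\mathcal R_0:=\mathbb E$, the *linear exponential quadratic Gaussian (LEQG) covariance steering problem* is
$$\begin{aligned}J(\theta):=\ &\inf_u\ \mathcal R_\theta(C)\\ \text{subject to}\quad&\mathrm dx_t=(A_tx_t+B_tu_t)\,\mathrm dt+B_t\,\mathrm dw_t,\\ &x_0\sim\rho_0:=\mathcal N(0,\Sigma_0),\quad x_1\sim\rho_1:=\mathcal N(0,\Sigma_1),\end{aligned}\tag{2}$$
where $x_t\in\mathbb R^n$. This is the matched channel problem of Cherian, Isik and Halder [1], with the input rescaled to have unit weight.

We minimize over all causal controllers. A control is *admissible* if it meets the constraints, satisfies $\mathbb E\int|u|^2<\infty$, and is progressively measurable for a filtration $(\mathcal F_t)$ in which $w$ is a standard Wiener process and $x_0$ is $\mathcal F_0$-measurable. The formulation in [1] allows only memoryless feedback. Our lower bounds apply to that class as well, whereas our upper bounds use memory and randomization.

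**Assumptions.**

- **A1.** $A_t,B_t$ and $Q_t\succeq0$ are continuous, and $\Sigma_0,\Sigma_1\succ0$. The controllability Gramian $\mathcal W(t,t')$ of $(A,B)$ is nonsingular for all $0\le t<t'\le1$.

Under A1, the risk-neutral problem is solved by a feedback $u_t=-B_t^\top\Pi_t^\circ x_t$ [3, Theorem 1]. We denote its state covariance by $S_t^\circ$ and its random cost by $C^\circ$. The dimension-free estimates need two more assumptions. Fix a number $L\ge1$, a function $\gamma>0$, and a nondecreasing function $\varpi$ with $\varpi(0+)=0$.

- **A2 (conditioning).** The operator norms of $A_t,B_t,Q_t,\Sigma_0^{\pm1},\Sigma_1^{\pm1},\Pi_t^\circ$ are at most $L$. For $0<\tau\le1$, we have $\mathcal W(1-\tau,1)\succeq\gamma(\tau)I$ and $\|B_{1-\tau}-B_1\|\le\varpi(\tau)$.
- **A3 (nondegenerate terminal gain).** $\|B_1^\top\Pi_1^\circ\|_F^2\ge n/L$.

No product structure is required. As one example, $N$ independent copies of a system satisfying A1 and $B_1^\top\Pi_1^\circ\ne0$ satisfy A2–A3 with $(L,\gamma,\varpi)$ independent of $N$.

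The difficulty in (2) is that the multiplier of the terminal constraint acts outside the exponential, so classical LEQG theory does not apply directly. We use Hölder's inequality to move a terminal cost inside the exponential, which changes the risk parameter. Our main result is that, under A1–A3 and for small $|\theta|$, this step loses only $O(\log n)$.

**Related Works.** The LEQG problem with a terminal cost goes back to Jacobson [4], and risk-neutral covariance steering to Chen, Georgiou and Pavon [2], [3]. In [1], the terminal weight of Jacobson's linear feedback is tuned to reach $\Sigma_1$, and the resulting equations are solved near $\theta=0$.

Behjoo [5] studies the same tuning and points out that its value differs from that of the constrained problem. For the latter he gives, in fixed dimension and with a proof sketch, the expansion $J(0)+\frac\theta2\operatorname{Var}C^\circ+o(\theta)$. We show that the coefficient changes when the dimension grows first.

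The closest static result is Yu's large deviation theory for couplings of product measures [6]. Its exponents are governed by a comparison of two relative entropies, as ours are, and our proof of Theorem 2 adapts its coupling. That setting has no dynamics and no causality constraint. Inequalities between risks at different parameters appear in [7]. Our closed form is of the kind found in [3] and, for unbalanced Gaussian transport, in [8].

The controller borrows the thermostat idea of Nosé and Hoover [9], [10] and the recipe for measure-preserving diffusions in [11]. Its analysis uses the method of mixtures of de la Peña, Klass and Lai [12].

**Contributions.** For problem (2), we

- derive a family of explicit lower bounds (Sec. II),
- construct an exact steering controller that meets one of them within $O(\log n)$, under A1–A3 and for small $|\theta|$ (Theorem 1),
- find the limiting value for many copies of a system satisfying A1, for every $\theta<0$ (Theorem 2),
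- quantify the loss of all linear controllers under A1–A3 and for small $\theta>0$ (Theorem 3 and Sec. IV).

**Notations and acronyms.** We write $G_t:=B_tB_t^\top$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The constants $K,c>0$ may change from line to line. They, and the constants in $\lesssim$ and $O(\cdot)$, depend only on $(L,\gamma,\varpi)$. BVP stands for boundary value problem and STM for state transition matrix.

## II. Main Results

### A. A Family of Lower Bounds

Let $\theta\ne0$. For a scalar $\omega$ with $\theta\omega>0$, set
$$s:=\theta(1-\omega),\qquad\kappa:=s/\omega.\tag{3}$$
Then $s<\theta$, and $1/s=1/\theta+1/\kappa$ whenever $\omega\ne1$. Put $\hat A:=A-(1-s)G\Pi$ and consider the following BVP for symmetric $\Pi_t$ and $S_t\succ0$:
$$\begin{aligned}-\dot\Pi&=A^\top\Pi+\Pi A+Q-(1-s)\Pi G\Pi,\\ \dot S&=\hat AS+S\hat A^\top+G,\\ S_0^{-1}&=\Sigma_0^{-1}-s\Pi_0,\qquad S_1^{-1}=\Sigma_1^{-1}-\kappa\Pi_1.\end{aligned}\tag{4}$$
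This differs from the BVP in [1] in two ways. The Riccati equation carries $s$ in place of $\theta$, and $S_t$ is a covariance under a tilted measure.

With $V_t(x):=\frac12x^\top\Pi_tx$ and $k:=\frac12\int_0^1\operatorname{tr}(G\Pi)\,\mathrm dt$, define
$$\begin{aligned}\mathcal D(\theta,\omega)&:=k+\mathcal R_s(V_0(x_0))-\mathcal R_\kappa(V_1(x_1))\\&=k-\frac{\log\det(I-s\Sigma_0\Pi_0)}{2s}+\frac{\log\det(I-\kappa\Sigma_1\Pi_1)}{2\kappa}.\end{aligned}\tag{5}$$
At $\omega=1$, such quotients are understood as limits.

**Proposition 1.** *Assume A1, $\theta\omega>0$ and $s<1$. If (4) has a solution, then $J(\theta)\ge\mathcal D(\theta,\omega)$.*

*Proof.* Take an admissible $u$ with $\mathcal R_\theta(C)<\infty$. Put $g_t:=B_t^\top\Pi_tx_t$ and $v:=u+g$. Itô's formula gives
$$C+V_1(x_1)=V_0(x_0)+k+\int_0^1 g^\top\mathrm dw-\frac s2\int_0^1|g|^2\mathrm dt+\frac12\int_0^1|v|^2\mathrm dt.\tag{6}$$
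We claim that $\mathcal R_s(C+V_1)\ge k+\mathcal R_s(V_0)$. For $s=0$, take expectations. For $s<0$, drop the last term of (6) and use that the stochastic exponential of $s\int g^\top\mathrm dw$ is a supermartingale.

For $0<s<1$ we have $s^2<\theta$. By Novikov's criterion, the stochastic exponential of $-s\int u^\top\mathrm dw$ defines a measure $\mathbb P'$ that agrees with $\mathbb P$ on $\mathcal F_0$. Under $\mathbb P'$, the process $w':=w+s\int u\,\mathrm dt$ is Wiener. Let $\mathcal Z$ be the terminal value of the stochastic exponential of $-(1-s)\int v^\top\mathrm dw'$. Then (6) rearranges to
$$e^{s(C+V_1-V_0-k)}=\frac{\mathrm d\mathbb P'}{\mathrm d\mathbb P}\,\mathcal Z^{-s/(1-s)}.$$
Since $\mathbb E'[\mathcal Z\mid\mathcal F_0]\le1$, Jensen's inequality proves the claim.

Hölder's inequality states that $\mathcal R_{pq/(p+q)}(U+U')\le\mathcal R_p(U)+\mathcal R_q(U')$ for $p,q>0$. Also $\mathcal R_{-p}(U)=-\mathcal R_p(-U)$. Choose $(U,U';p,q)$ as

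- $(C,V_1;\theta,\kappa)$ if $0<s<\theta$,
- $(C,-C-V_1;\theta,|s|)$ if $s<0<\theta$,
- $(V_1,-C-V_1;\kappa,|s|)$ if $\theta<0$.

Each choice yields $\mathcal R_\theta(C)\ge\mathcal R_s(C+V_1)-\mathcal R_\kappa(V_1)$. For $s=0$, this is Jensen's inequality. ∎

### B. Parametric Solution Structure

The BVP (4) can be solved explicitly. For $s<1$, let $\Phi_t$ be the STM from $0$ to $t$ of
$$\begin{bmatrix}A&-G\\-(1-s)Q&-A^\top\end{bmatrix},$$
with $n\times n$ blocks $\Phi_t^{ij}$. It is symplectic, and $\Theta_t:=-\Phi_t^{12}$ is invertible for $t>0$ [3, Lemma 3]. Write $\Theta:=\Theta_1$, $s':=s/(1-s)$ and $\kappa':=\kappa/(1-s)$. Define the symmetric matrices
$$\Gamma_0:=\Theta^{-1}\Phi_1^{11},\qquad\Gamma_1:=\Phi_1^{22}\Theta^{-1},$$
$$\Omega_0:=\Sigma_0^{-1}-s'\Gamma_0,\qquad\Omega_1:=\Theta^\top(\Sigma_1^{-1}+\kappa'\Gamma_1)\Theta.$$
For $\kappa'>-1$ and $\lambda>0$, let $\chi(\lambda)$ be the unique positive solution of
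$$\frac{1+\kappa'}{\chi}-\frac1{1+(1+s')\chi}=\lambda,\tag{7}$$
which is a quadratic equation in $\chi$. When $\Omega_0,\Omega_1\succ0$, set
$$Z:=\Omega_0^{1/2}\,\chi\big(\Omega_0^{1/2}\Omega_1\Omega_0^{1/2}\big)\,\Omega_0^{1/2},\qquad\Pi_0:=\frac{\Gamma_0-Z}{1-s}.\tag{8}$$
At $s=\kappa=0$, this is the formula for $\Pi_0^\circ$ in [3, Theorem 1].

**Proposition 2.** *Formula (8) is well defined and generates a solution of (4) in each of the following cases.*

1. *A1 holds and $s<0<\kappa$.*
2. *A1–A2 hold and $|s|+|\kappa|\le c$. In this case $\|S_t^{\pm1}\|\lesssim1$ and*
$$\|\Pi_t-\Pi_t^\circ\|+\|S_t-S_t^\circ\|\lesssim|s|+|\kappa|.\tag{9}$$

*Proof.* Suppose first that $\kappa'>-1$ and that $\Omega_0$, $\Omega_1$ and $S_0^{-1}:=\Omega_0+s'Z$ are positive definite. The initial condition in (4) then holds.

The least value of $\int(|u|^2+(1-s)x^\top Qx)\,\mathrm dt$ over noiseless trajectories from $x$ at time $0$ to $x'$ at time $1$ is
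$$x^\top\Gamma_0x-2x^\top\Theta^{-1}x'+x'^\top\Gamma_1x'.\tag{10}$$
Reaching the origin earlier costs at least as much, so $\Theta_t^{-1}\Phi_t^{11}\succeq\Gamma_0$. Hence
$$X_t:=\Phi_t^{11}-\Theta_t(\Gamma_0-Z)$$
is invertible on $[0,1]$. The Riccati solution therefore exists on $[0,1]$, and $X_t$ is the STM of $\hat A$.

Symplecticity gives $\Phi_t^{22}+(1-s)\Pi_t\Theta_t=X_t^{-\top}$, and thus $\frac{\mathrm d}{\mathrm dt}(X_t^{-1}\Theta_t)=X_t^{-1}G_tX_t^{-\top}$. Since $X_1=\Theta Z$, we obtain
$$(1-s)\Pi_1=\Theta^{-\top}Z^{-1}\Theta^{-1}-\Gamma_1,\qquad S_1=\Theta(ZS_0Z+Z)\Theta^\top.$$
Now $(ZS_0Z+Z)^{-1}=Z^{-1}-(S_0^{-1}+Z)^{-1}$. So the terminal condition in (4) reads
$$(1+\kappa')Z^{-1}-\big(\Omega_0+(1+s')Z\big)^{-1}=\Omega_1,$$
and this holds by (7)–(8). It remains to check the positivity conditions.

*Case 1.* The form (10) is nonnegative, so $\Gamma_0\succ0$ and $\Theta^\top\Gamma_1\Theta\succeq\Gamma_0^{-1}$. It follows that $\Omega_0\succ|s'|\Gamma_0$ and $\Omega_1\succ\kappa'|s'|\Omega_0^{-1}$. Every eigenvalue $\lambda$ used in (8) therefore exceeds $\kappa'|s'|$. The left side of (7) equals $\kappa'|s'|$ at $\chi=1/|s'|$ and diverges as $\chi\downarrow0$. Thus $\chi(\lambda)<1/|s'|$, which means $\Omega_0+s'Z\succ0$.

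*Case 2.* At $s=0$ we have $\Theta=X_1\int_0^1X^{-1}GX^{-\top}\mathrm dt$, where $X$ is the STM of $A-G\Pi^\circ$. A bounded feedback changes minimal steering energies by at most a constant factor. The integral is therefore $\succeq cI$, and $\|\Theta^{-1}\|\lesssim1$.

Since $\Phi$ is Lipschitz in $s$, the spectra of $\Omega_0,\Omega_1,Z,S_0^{-1}$ lie in $[c,K]$ for small $|s|+|\kappa|$. The holomorphic functional calculus shows that (8) is Lipschitz in $(s,\kappa)$ in operator norm. Grönwall's inequality gives (9), and $S_t\succeq X_tS_0X_t^\top\succeq cI$. ∎

We now select $\omega$. Let $\nu_t:=\mathcal N(0,S_t)$, and define
$$h_t(\Psi):=\frac{s\operatorname{tr}(S_t\Psi)-\log\det(I+sS_t\Psi)}{2s^2},\qquad i_t:=h_0(\Pi_0)+\frac12\int_0^t\operatorname{tr}(\Pi G\Pi S)\,\mathrm dt'.$$
Here $s^2h_t(\Psi)$ is the relative entropy of $\nu_t$ with respect to $\mathcal N(0,(S_t^{-1}+s\Psi)^{-1})$. In particular, $h_t$ is nonnegative and convex. The *balance equation* is
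$$f(\omega):=2\big(i_1-h_1(\Pi_1/\omega)\big)=0.\tag{11}$$
It equates the entropy of the tilt of the whole path with the entropy of $\nu_1$ relative to $\rho_1$.

Three variances describe the risk-neutral solution. Let $\sigma^2:=\operatorname{Var}C^\circ$ and
$$\sigma_0^2:=\tfrac12\operatorname{tr}\big((\Sigma_0\Pi_0^\circ)^2\big)+\int_0^1\operatorname{tr}(\Pi^\circ G\Pi^\circ S^\circ)\,\mathrm dt,\qquad\sigma_1^2:=\tfrac12\operatorname{tr}\big((\Sigma_1\Pi_1^\circ)^2\big).$$
By (6), $\sigma_0^2$ is the variance of $C^\circ+\frac12x_1^\top\Pi_1^\circ x_1$, and $\sigma_1^2$ is the variance of $\frac12x_1^\top\Pi_1^\circ x_1$.

**Theorem 1.** *Assume A1–A3. There are $\theta_0,K>0$, depending only on $(L,\gamma,\varpi)$, such that the following holds for $0<|\theta|\le\theta_0$. Equation (11) has a root $\omega_\theta$ with $\operatorname{sgn}(\theta)\,\omega_\theta\in[\sigma_1/(2\sigma_0),\,2\sigma_1/\sigma_0]$. Every such root satisfies*
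$$\mathcal D(\theta,\omega_\theta)\le J(\theta)\le\mathcal D(\theta,\omega_\theta)+K\log(2n).\tag{12}$$
*The upper bound is met by the controller (19)–(20) below, whose terminal law is exactly $\rho_1$. Moreover,*
$$\mathcal D(\theta,\omega_\theta)=J(0)+\frac\theta2\big(\sigma_0-\operatorname{sgn}(\theta)\,\sigma_1\big)^2+O(\theta^2n).\tag{13}$$

Next, let $J_N(\theta)$ be the value of (2) for $N$ copies of one system. The copies have independent noises, their costs are added, and the endpoint laws are $\rho_0^{\otimes N}$ and $\rho_1^{\otimes N}$. In statements about $J_N$, the quantities $\mathcal D,\sigma,\sigma_0,\sigma_1$ refer to one copy, and constants may depend on that copy.

**Theorem 2.** *Assume A1. For every $\theta<0$,*
$$\lim_{N\to\infty}J_N(\theta)/N=\sup_{\omega<0}\mathcal D(\theta,\omega).$$
*If also $B_1^\top\Pi_1^\circ\ne0$, then $J_N(\theta)=N\mathcal D(\theta,\omega_\theta)+O(\log2N)$ for $0<|\theta|\le\theta_0$.*

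Call an admissible control *linear* if $(x_0,w,u)$ is jointly centered Gaussian. This covers the feedback of [1] as well as linear controllers with memory.

**Theorem 3.** *Assume A1–A3 and $\theta>0$. Every linear control satisfies*
$$\mathcal R_\theta(C)\ge J(0)+\frac\theta2\sigma^2-K\theta^2n,\tag{14}$$
*and $\sigma>|\sigma_0-\sigma_1|$. Hence, for $N$ copies of such a system and all sufficiently small $\theta>0$, every linear control has risk at least $J_N(\theta)+c\theta N-K\log(2N)$.*

## III. Proofs and Auxiliary Results

Equality in Proposition 1 would require the likelihood ratio of the tilted path measure to be a function of $x_1$ alone. Our controller stores the discrepancy in a scalar $z_t$ and transfers it to the state before the deadline.

Lemma 1 selects $\omega$, and Lemma 2 schedules the transfer. Proposition 3 shows that the terminal law is exact. Lemma 3 and Proposition 4 bound the error. Through the proof of Theorem 1 we assume A1–A3 and that $|\theta|$ is small.

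**Lemma 1.** *Equation (11) has a root in the interval stated in Theorem 1, and every such root satisfies (13).*

*Proof.* The path $\Pi^\circ$ is Lipschitz, so A2–A3 give $\|B_t^\top\Pi_t^\circ\|_F^2\gtrsim n$ on an interval $[1-c,1]$. Hence $cn\le\sigma_0^2,\sigma_1^2\le Kn$. On the stated interval we therefore have $|\omega|^{\pm1}\lesssim1$ and $|s|+|\kappa|\lesssim|\theta|$. By (9),
$$f(\omega)=\sigma_0^2-\sigma_1^2/\omega^2+O(|\theta|n).$$
So the continuous function $f$ changes sign, and each root equals $\operatorname{sgn}(\theta)\sigma_1/\sigma_0+O(|\theta|)$.

Take expectations in (6) under the risk-neutral controller, for which $\mathbb E\int|v|^2=O(\theta^2n)$ by (9). Expanding the determinants in (5) then gives
$$\mathcal D=J(0)+\tfrac s2\sigma_0^2-\tfrac\kappa2\sigma_1^2+O(\theta^2n).$$
Substituting (3) and the root yields (13). ∎

Take $\omega=\omega_\theta$ unless $\omega_\theta=1$. In that case take a nearby $\omega\ne1$ with $|f(\omega)|\le\frac12$ and $|\mathcal D(\theta,\omega)-\mathcal D(\theta,1)|\le1$. In both cases $s\ne0$.

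### A. The Reference Flow

For a symmetric path $\Psi_t$ and a matrix path $E_t$, set
$$P:=S^{-1}+s\Psi,\qquad\bar\rho_t:=\mathcal N(0,P_t^{-1}),\qquad\bar A:=A-G\Pi-sE.$$
Subtracting the equations for the two precision matrices shows that $\bar\rho_t$ is a marginal flow of $\mathrm dx=\bar Ax\,\mathrm dt+B\,\mathrm dw$ exactly when
$$\dot\Psi=F_t(\Psi)+E^\top P+PE,\tag{15}$$
where
$$F_t(\Psi):=\Pi GP+PG\Pi-\hat A^\top\Psi-\Psi\hat A-\Psi GS^{-1}-S^{-1}G\Psi-s\Psi G\Psi.$$
Assume (15), and define
$$D:=B^\top(\Pi-\Psi),\qquad a:=\|DS^{1/2}\|_F,\qquad M_t^2:=1+2\big(i_t-h_t(\Psi_t)\big).$$
For a vector field $\mathsf v$ on $\mathbb R^n$, put
$$\delta\mathsf v:=\nabla\cdot\mathsf v-x^\top S^{-1}\mathsf v,\qquad\bar\delta\mathsf v:=\nabla\cdot\mathsf v-x^\top P\mathsf v=\delta\mathsf v-s\,x^\top\Psi\mathsf v.$$
The function $\psi_t:=\log(\nu_t/\bar\rho_t)$ has gradient $s\Psi x$. Subtracting the Fokker–Planck equations for $\log\nu_t$ and $\log\bar\rho_t$ gives
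$$\partial_t\psi+(\hat Ax)^\top\nabla\psi+\tfrac12\operatorname{tr}(G\nabla^2\psi)=-s\,\bar\delta\big((E+BD)x\big)+\tfrac{s^2}2|B^\top\Psi x|^2.\tag{16}$$
Integrate (16) against $\nu_t$. The left side becomes $s^2\frac{\mathrm d}{\mathrm dt}h_t(\Psi_t)$, and $\delta\mathsf v$ has mean zero. Therefore
$$M\dot M=\tfrac12a^2-\operatorname{tr}(\Psi ES).\tag{17}$$

**Lemma 2.** *There are a constant $\tau>0$ and a continuous, piecewise $\mathcal C^1$ solution $\Psi$ of (15) with the following properties. We have $E_t=\hat B_tT_t$, where $\hat B_t=I$ for $t\le1-\tau$ and $\hat B_t=B_t$ afterwards, and*

1. *$\Psi_0=\Pi_0$, $\Psi_1=\Pi_1/\omega$ and $\|\Psi_t\|\lesssim1$, so that $\bar\rho_0=\rho_0$ and $\bar\rho_1=\rho_1$;*
2. *$\frac12\le M_t^2\lesssim n$ and $M_0,M_1\le2$;*
3. *$\sqrt n\,\|T_t\|\lesssim a_t+M_t$;*
4. *$\alpha:=a/M$ satisfies $\int_0^1\alpha^2\,\mathrm dt\lesssim\log(2n)$.*

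*Proof.* For any bounded $\Psi$ and small $|s|$, the matrices $P^{\pm1}$ are positive definite and bounded. Also $a\lesssim\sqrt n$ and $M^2\le1+2i_1\lesssim n$.

*Forward piece.* Let $\Psi^f$ solve (15) with $E=0$ and $\Psi_0^f=\Pi_0$. The quadratic term carries a factor $s$, so $\Psi^f$ is bounded on $[0,1]$. By (17), $M^f$ increases from $1$ and $(a^f/M^f)^2=2\dot M^f/M^f$. The integral of this quantity is $O(\log2n)$.

*Backward piece.* Let $\Psi^b$ solve (15) backward from $\Pi_1/\omega$, with $E=BT$ and
$$T=\frac{a^2+\sqrt nM}{\|B^\top\Psi S^{1/2}\|_F^2}\,B^\top\Psi.$$
Here $(M_1^b)^2=1+f(\omega)\in[\frac12,\frac32]$, and (17) becomes $M\dot M=-\frac12a^2-\sqrt nM$. Thus $M^b$ increases backward in time.

By A2–A3 and (9), the denominator of $T$ is at least $cn$ while $1-t$ and $\|\Psi_t-\Psi_1\|$ stay below a small constant. During that time $\sqrt n\|T\|\lesssim a+M$ and $\|\dot\Psi\|\lesssim1$. These bounds therefore persist on $[1-2\tau,1]$ for a constant $\tau\in(0,\frac12)$. On this interval,
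$$M_t^b\ge\sqrt n\,(1-t),\qquad(a^b/M^b)^2\le-2\dot M^b/M^b.$$

*Gluing.* Use $\Psi^f$ before $1-2\tau$ and $\Psi^b$ after $1-\tau$. In between, let $\lambda:=(t-1+2\tau)^2/\tau^2$ and
$$\Psi:=(1-\lambda)\Psi^f+\lambda\Psi^b,\qquad T=E:=\tfrac12P^{-1}\big(\dot\Psi-F_t(\Psi)\big).$$
Then $\|T\|\lesssim\lambda+\dot\lambda\lesssim\sqrt\lambda$. Convexity of $h_t$ gives $M^2\ge(1-\lambda)(M^f)^2+\lambda(M^b)^2$. Since $M^b\ge\tau\sqrt n\gtrsim M^f$ here, we get $M\gtrsim\sqrt{\lambda n}$ and $M\gtrsim M^f$. The first bound proves item 3. Since $a\le a^f+K\lambda\sqrt n$, we also have $\alpha\lesssim a^f/M^f+1$, which completes item 4. ∎

### B. Saturated Fields

We saturate the linear fields so that the closed loop has coefficients of linear growth. Let $\varphi$ be a symmetric mollification of $r\mapsto\max(r,\frac14)$ that is constant near $0$ and equals $r$ for $r\ge\frac12$. Then $\varphi(r)\ge\max(r,\frac14)$ and $0\le\varphi'\le1$. For a matrix $H$ with $n$ columns, put
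$$b:=\|HS^{1/2}\|_F,\qquad[H](x):=\frac{Hx}{\varphi(|Hx|/b)},\qquad[0]:=0.$$
We have $|[H](x)|\le b$, with equality when $|Hx|\ge b/2$.

**Lemma 3.** *Let $\|H\|,\|U\|,\|S^{\pm1}\|\lesssim1$, and write $e:=[H](x)$ and $\epsilon:=Hx-e$. There is a function $\xi(x)\ge1$, with $\mathbb E\exp(c\xi^2)\le K$ under $\mathcal N(0,S)$, such that*
$$|\epsilon|+\sqrt{b^2-|e|^2}\lesssim\xi,\qquad|\delta(Ue)|\lesssim b\xi,\qquad|\delta(U\epsilon)|\lesssim\xi^2,$$
$$|x^\top Ue-\operatorname{tr}(UHS)|\lesssim\sqrt n\,\|H\|\,\xi.$$

*Proof.* Let $\mathsf g$ be a standard Gaussian vector, and let $\mathsf M\ne0$ be a square matrix with eigenvalues $\mu_j$. Then
$$\mathbb E\exp\big(\mathsf g^\top\mathsf M\mathsf g-|\mathsf M\mathsf g|^2\big)=\det\big((I-\mathsf M)^\top(I-\mathsf M)+\mathsf M^\top\mathsf M\big)^{-1/2}.$$
By Schur triangularization and the Cauchy–Binet formula, the determinant is at least $\prod_j(|1-\mu_j|^2+|\mu_j|^2)$. The function $\log(1-2r+2r^2)$ has second derivative at least $-1$, so it is at least $-2r-r^2/2$. Apply this with $r=\operatorname{Re}\mu_j$ and rescale $\mathsf M$. For all real $\lambda$ we obtain $\mathbb E\exp(\lambda\mathcal A-\lambda^2\mathcal B^2/2)\le1$, where
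$$\mathcal A:=\mathsf g^\top\mathsf M\mathsf g-\operatorname{tr}\mathsf M,\qquad\mathcal B^2:=2|\mathsf M\mathsf g|^2+\tfrac12\|\mathsf M\|_F^2.$$
As in [12], average over $\lambda\sim\mathcal N(0,1/b_0^2)$ with $b_0^2:=\mathbb E\mathcal B^2$. This gives
$$\mathbb E\left[\frac{b_0}{\sqrt{\mathcal B^2+b_0^2}}\exp\frac{\mathcal A^2}{2(\mathcal B^2+b_0^2)}\right]\le1.$$
By Cauchy–Schwarz, $\mathbb E\exp\big(\mathcal A^2/(4\mathcal B^2+4b_0^2)\big)\le2$.

Take $x=S^{1/2}\mathsf g$ and $\mathsf M=S^{1/2}U'HS^{1/2}$, for each $U'\in\{U,\,S^{-1}U,\,H^\top\}$. Let $\xi$ be the maximum of $1$ and the three ratios $|\mathcal A|/\sqrt{\mathcal B^2+b_0^2}$. Then
$$|x^\top U'Hx-\operatorname{tr}(U'HS)|\lesssim\|U'\|\,(b+|Hx|)\,\xi.\tag{18}$$
The choice $U'=H^\top$ gives $\big||Hx|-b\big|\lesssim\|H\|\xi$. The choice $U'=S^{-1}U$ bounds $|\delta(UHx)|$.

Writing $\varphi$ for $\varphi(|Hx|/b)$, we have
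$$\frac{b+|Hx|}\varphi\le5b,\qquad b|\varphi-1|\le\big||Hx|-b\big|,\qquad|Hx|\,|\nabla(1/\varphi)|\le4\|H\|\lesssim b.$$
The first claim follows because $|\epsilon|\le b|\varphi-1|$, and because $|e|<b$ forces $b\le2\big||Hx|-b\big|$. The other claims follow from (18), the bound $|\operatorname{tr}(UHS)|\lesssim\sqrt n\,b$, and the identities
$$\begin{aligned}\delta(Ue)&=\delta(UHx)/\varphi+(UHx)^\top\nabla(1/\varphi),\\ \delta(U\epsilon)&=\delta(UHx)(\varphi-1)/\varphi-(UHx)^\top\nabla(1/\varphi),\\ x^\top Ue-\operatorname{tr}(UHS)&=\big[x^\top UHx-\operatorname{tr}(UHS)+(1-\varphi)\operatorname{tr}(UHS)\big]/\varphi.\qquad∎\end{aligned}$$

### C. The Thermostat Controller

The controller draws a variable $z_0\sim\mathcal N(0,1)$ and a scalar Wiener process $\beta$, independent of each other and of $(x_0,w)$. It simulates a state $\hat x$ with $\hat x_0=x_0$. With $q:=[D_t](\hat x_t)$ and $e:=[T_t](\hat x_t)$, the dynamics are
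$$\begin{aligned}\mathrm d\hat x&=\Big(\bar A\hat x+\frac zM\hat Be\Big)\mathrm dt+B\,\mathrm dw,\\ M\,\mathrm dz&=\Big(\bar\delta(\hat Be+Bq)-\frac{a^2}{2M}z\Big)\mathrm dt+q^\top\mathrm dw+\sqrt{a^2-|q|^2}\,\mathrm d\beta.\end{aligned}\tag{19}$$
Since $q$ lies in the range of $B^\top$, these equations use only $B\,\mathrm dw$, which can be recovered from the observed state.

Put $\eta:=ze/M-sT\hat x$, so that the drift of $\hat x$ is $(A-G\Pi)\hat x+\hat B\eta$. The applied control is
$$u=-B^\top\Pi x+v,\qquad v=\begin{cases}0,&t\le1-\tau,\\ \eta+v^c,&t>1-\tau.\end{cases}\tag{20}$$
The error $Y:=x-\hat x$ satisfies $\dot Y=(A-G\Pi)Y-\eta$ until time $1-\tau$, and $\dot Y=(A-G\Pi)Y+Bv^c$ afterwards. We let $v^c$ be the minimum energy open-loop input that takes $Y_{1-\tau}$ to $Y_1=0$. By A2,
$$\sup_t|Y_t|^2+\int_0^1|v|^2\mathrm dt\lesssim\int_0^1|\eta|^2\mathrm dt.\tag{21}$$

**Proposition 3.** *For every $t$, we have $(\hat x_t,z_t)\sim\bar\rho_t\otimes\mathcal N(0,1)$. The control (20) is admissible.*

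*Proof.* The fields $q,e$ and their spatial derivatives are bounded uniformly in $t$. The square root in (19) is Lipschitz, because $a^2-|q|^2$ is nonnegative with bounded second derivatives. So the coefficients of (19) are locally Lipschitz with linear growth, and there is a unique global strong solution.

The generator of (19) is that of $\mathrm dx=\bar Ax\,\mathrm dt+B\,\mathrm dw$ plus
$$\frac zM(\hat Be)^\top\nabla+\frac1M(Bq)^\top\nabla\partial_z+\frac{\alpha^2}2(\partial_z^2-z\partial_z)+\frac1M\bar\delta(\hat Be+Bq)\,\partial_z.$$
Apply the adjoints of these four terms to the product density, and divide by that density. The results are
$$-\frac zM\bar\delta(\hat Be),\qquad-\frac zM\bar\delta(Bq),\qquad0,\qquad\frac zM\bar\delta(\hat Be+Bq).$$
They sum to zero, so the product density solves the Fokker–Planck equation of (19).

A narrowly continuous probability solution of a Fokker–Planck equation with integrable coefficients is the marginal flow of a solution of the martingale problem [13, Theorem 2.5]. Uniqueness for (19) gives the first assertion. Hence $x_1=\hat x_1\sim\rho_1$. The energy is finite by (21). ∎

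We next tilt the measure. Put $\hat g:=B^\top\Pi\hat x$, $\zeta_t:=M_tz_t-\frac s2M_t^2$, and
$$\ell_t:=\psi_0(x_0)+s\zeta_0+s\int_0^t\hat g^\top\mathrm dw-\frac{s^2}2\int_0^t|\hat g|^2\mathrm dt'.$$
The tilted version of (19) also has linear growth and does not explode, so $\exp(\ell_t)$ is a martingale. Under $\mathrm d\tilde{\mathbb P}:=\exp(\ell_1)\,\mathrm d\mathbb P$, the processes $\tilde w:=w-s\int\hat g\,\mathrm dt$ and $\beta$ are independent Wiener processes. Define
$$y_t:=z_t-sM_t,\qquad\Lambda_t:=\frac{\ell_t-\psi_t(\hat x_t)}s-\zeta_t,\qquad\pi_t:=\nu_t\otimes\mathcal N(sM_t,1).$$
Then $\Lambda_0=0$. Since $\exp(\psi_t+s\zeta_t)$ is the density of $\pi_t$ relative to $\bar\rho_t\otimes\mathcal N(0,1)$, Proposition 3 gives
$$\tilde{\mathbb E}\big[\exp(-s\Lambda_t)\,\phi(\hat x_t,z_t)\big]=\int\phi\,\mathrm d\pi_t\qquad\text{for all measurable }\phi\ge0.\tag{22}$$

**Proposition 4.** *Let*
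$$U_*:=|\Lambda_1|+|\zeta_0|+|\zeta_1|+\int_0^1|\eta|^2\mathrm dt+\Big|\int_0^1(B^\top\Pi Y)^\top\mathrm d\tilde w\Big|.$$
*Then $\log\tilde{\mathbb E}\exp(cU_*)\le K\log(2n)$.*

*Proof. Step 1: dynamics under $\tilde{\mathbb P}$.* Write
$$p:=B^\top\Psi\hat x,\quad\epsilon_D:=D\hat x-q,\quad\epsilon_T:=T\hat x-e,\quad\Delta:=\hat x^\top\Psi\hat Be-\operatorname{tr}(\Psi ES).$$
Then $\hat g=p+q+\epsilon_D$ and $\eta=ye/M-s\epsilon_T$. The drift of $\hat x$ under $\tilde{\mathbb P}$ is $\hat A\hat x+\hat B\eta$. By (16) and (19),
$$\begin{aligned}s^{-1}\mathrm d\ell&=\hat g^\top\mathrm d\tilde w+\tfrac s2|\hat g|^2\mathrm dt,\\ s^{-1}\mathrm d\psi_t(\hat x_t)&=p^\top\mathrm d\tilde w+\big[\tfrac s2|p|^2-\bar\delta((E+BD)\hat x)+\hat x^\top\Psi\hat B\eta\big]\mathrm dt,\\ \mathrm d\zeta&=q^\top\mathrm d\tilde w+\sqrt{a^2-|q|^2}\,\mathrm d\beta\\&\quad+\big[\dot My+\bar\delta(\hat Be+Bq)-\tfrac{a^2}{2M}y-\tfrac s2a^2+s\,q^\top\hat g\big]\mathrm dt.\end{aligned}$$
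Subtract, and use (17) together with $\bar\delta\mathsf v=\delta\mathsf v-s\hat x^\top\Psi\mathsf v$. The result is
$$\begin{aligned}\mathrm d\Lambda={}&\epsilon_D^\top\mathrm d\tilde w-\sqrt{a^2-|q|^2}\,\mathrm d\beta\\&+\Big[\tfrac s2\big(|\epsilon_D|^2+a^2-|q|^2\big)+\delta(\hat B\epsilon_T+B\epsilon_D)-\frac{y\Delta}M\Big]\mathrm dt.\end{aligned}\tag{23}$$
In the same way, $y$ has quadratic variation $\int\alpha^2\mathrm dt$ and drift $-\frac12\alpha^2y+\mu$, where
$$M\mu=\delta(\hat Be+Bq)-s\Delta+s\big(q^\top\epsilon_D+|q|^2-a^2\big).$$

Let $\xi_t=\xi_t(\hat x_t,z_t)$ be the maximum of $|y_t|$ and the functions from Lemma 3 for $(H,U)=(D,B)$, $(T,\hat B)$ and $(T,\Psi\hat B)$. For a constant $c_0\in(0,1]$, we have $\int\exp(2c_0\xi_t^2)\,\mathrm d\pi_t\le K$.

By item 3 of Lemma 2, $|e|\le\|TS^{1/2}\|_F\lesssim a+M$. Lemma 3 then gives $|\Delta|\lesssim(a+M)\xi$ and
$$|\mu|\lesssim(1+\alpha)\xi,\qquad\frac{\mathrm d\langle\Lambda\rangle}{\mathrm dt}\lesssim\xi^2,\qquad|\eta|^2+|\text{drift of }\Lambda|\lesssim\xi^2+\alpha^2y^2.\tag{24}$$

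*Step 2: reduction to $\Xi_t:=\int_0^t\xi^2\,\mathrm dt'$.* Call a random variable *tame at time $t$* if it is at most $K(\Xi_t+\log2n+W)$ for some $W\ge0$ with $\tilde{\mathbb E}\exp W\le K$. A sum of a bounded number of tame variables is tame, by convexity.

Suppose a continuous local martingale $\mathcal M$ starts at zero and $\langle\mathcal M\rangle_t$ is tame. Then $|\mathcal M_t|$ is tame, because $W=(\pm\mathcal M_t-\frac12\langle\mathcal M\rangle_t)^+$ satisfies $\tilde{\mathbb E}\exp W\le2$.

Let $\Upsilon_t:=\int_0^t\alpha^2y^2\,\mathrm dt'$. Itô's formula gives
$$y_t^2+\Upsilon_t=y_0^2+\int_0^t(\alpha^2+2y\mu)\,\mathrm dt'+2\mathcal M_t,\qquad\langle\mathcal M\rangle=\Upsilon.$$
By (24), $2|y\mu|\le\frac12\alpha^2y^2+K\xi^2$. Using item 4 of Lemma 2, we get
$$y_t^2+\tfrac14\Upsilon_t\le y_0^2+K\log2n+K\Xi_t+8\big(\tfrac14\mathcal M_t-\tfrac1{32}\Upsilon_t\big).$$
Under $\tilde{\mathbb P}$ the variable $y_0$ is standard normal, and the last bracket is the logarithm of a stochastic exponential. So $y_t^2$ and $\Upsilon_t$ are tame. By (23)–(24), $|\Lambda_t|$ and $\int_0^t|\eta|^2$ are tame too, uniformly in $t$.

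At $t=0$ and $t=1$ we have $|\zeta_t|\lesssim1+y_t^2$. The quadratic variation of the stochastic integral in $U_*$ is bounded through (21). Hence $U_*$ is tame at time $1$.

*Step 3: the exponential moment of $\Xi_1$.* Let $t_j:=\inf\{t:\Xi_t\ge j\}\wedge1$ and $m_j:=\tilde{\mathbb E}\exp(c_0\Xi_{t_j})<\infty$. Jensen's inequality in time, Cauchy–Schwarz and (22) give
$$m_j\le1+\int_0^1\tilde{\mathbb E}\big[\exp(c_0\xi_t^2)\mathbf 1_{t<t_j}\big]\mathrm dt\le1+K\int_0^1\Big(\tilde{\mathbb E}\big[\exp(s\Lambda_t)\mathbf 1_{t<t_j}\big]\Big)^{1/2}\mathrm dt.$$
The constants in Step 2 do not depend on $\theta$. After decreasing $\theta_0$, we therefore have $s\Lambda_t\le\frac12(c_0\Xi_t+\log2n+W)$. On $\{t<t_j\}$ we have $\Xi_t\le\Xi_{t_j}$, so a second use of Cauchy–Schwarz yields
$$m_j\le1+K(nm_j)^{1/4}.$$
Thus $m_j\le Kn^{1/3}$. By monotone convergence, $\tilde{\mathbb E}\exp(c_0\Xi_1)\le Kn^{1/3}$. Since $U_*$ is tame, the proposition follows from Cauchy–Schwarz. ∎

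### D. Proofs of the Theorems

*Proof of Theorem 1.* Lemma 1 and Propositions 1–2 give everything except the upper bound in (12). For that bound, apply (6) to the control (20), with $g=\hat g+g^Y$ and $g^Y:=B^\top\Pi Y$.

The boundary conditions in (4) say that
$$\psi_0=s\big(V_0-\mathcal R_s(V_0)\big),\qquad\psi_1=\kappa\big(V_1-\mathcal R_\kappa(V_1)\big).\tag{25}$$
Also $\psi_1(x_1)=\ell_1-s(\Lambda_1+\zeta_1)$, $1/s-1/\kappa=1/\theta$ and $s/\kappa=\omega$. Substituting these into (6) gives
$$C=\mathcal D(\theta,\omega)+\ell_1/\theta+U,$$
where
$$U:=\omega(\Lambda_1+\zeta_1)-\zeta_0+\int_0^1(g^Y)^\top\mathrm d\tilde w-\frac s2\int_0^1|g^Y|^2\mathrm dt+\frac12\int_0^1|v|^2\mathrm dt.$$
By (21), $|U|\lesssim U_*$. The term $\ell_1/\theta$ is exactly the change of measure, so
$$\mathcal R_\theta(C)=\mathcal D(\theta,\omega)+\theta^{-1}\log\tilde{\mathbb E}\exp(\theta U).$$
Entropic risk is nondecreasing in its parameter. For $\theta\le c$, the last term is therefore at most $c^{-1}\log\tilde{\mathbb E}\exp(cU)$. By Proposition 4, this is at most $K\log(2n)$. ∎

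*Proof of Theorem 2.* The BVP (4) decouples over copies, and $\mathcal D$ and $f$ are additive. The second assertion therefore follows from Theorem 1. For $\theta<0$, Propositions 1–2 give $J_N(\theta)\ge N\sup_{\omega<0}\mathcal D(\theta,\omega)$.

For the converse, fix $\omega<0$, so that $s<0<\kappa$. Let $\mathbb P_*$ be the law of one copy under the feedback $u=-g$. Let $\mathbb Q_*$ be its tilt with log-density
$$\ell^*_t:=\log\frac{\nu_0}{\rho_0}(x_0)+s\int_0^tg^\top\mathrm dw-\frac{s^2}2\int_0^t|g|^2\mathrm dt'.$$
Under $\mathbb Q_*$ we have $x_t\sim\nu_t$. Put $\mathcal I:=s^2i_1$ and $\mathcal H:=s^2h_1(\Pi_1/\omega)$. By (6) and (25),
$$0\le\bar C:=\mathbb E_{\mathbb Q_*}C=\mathcal D(\theta,\omega)-\mathcal I/|s|-\mathcal H/\kappa.\tag{26}$$

Run this feedback on all copies up to a time $t<1$. Then choose a random vector $x'\sim(\rho_t^\circ)^{\otimes N}$, where $\rho_t^\circ:=\mathcal N(0,S_t^\circ)$. From then on, simulate the risk-neutral closed loop from $x'$ with the actual noise. Apply its control, plus an open-loop input that removes the difference $x_t-x'$. The resulting control is admissible however $x'$ is coupled with the past.

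To specify the coupling, consider three variables for each copy:

- the log-density $\ell_t^*$,
- the log-ratio $\log(\nu_t/\rho_t^\circ)(x_t)$,
- the cost up to time $t$, plus the expected remaining cost of the risk-neutral feedback started at $x_t$.

Their $\mathbb Q_*$-means $\mathcal I_t,\mathcal H_t,\bar C_t$ tend to $\mathcal I,\mathcal H,\bar C$ as $t\to1$. Let $\mathcal G$ be the event that each of the three averages over copies exceeds its mean by at most $\varepsilon$. By the law of large numbers, $\mathbb Q_*^{\otimes N}(\mathcal G)\to1$.

The measure
$$\mathfrak m:=\exp\big(-N(\max(\mathcal I_t,\mathcal H_t)+\varepsilon)\big)\,\mathbf 1_{\mathcal G}\,\mathbb Q_*^{\otimes N}$$
is dominated by $\mathbb P_*^{\otimes N}$ on $\mathcal F_t$. Its $x_t$-marginal is dominated by $(\rho_t^\circ)^{\otimes N}$. With conditional probability $\mathrm d\mathfrak m/\mathrm d\mathbb P_*^{\otimes N}$, set $x'=x_t$. Otherwise draw $x'$ from the normalized remainder of $(\rho_t^\circ)^{\otimes N}$.

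By conditional Jensen, $\mathbb E\exp(\theta C)\ge\mathfrak m(\mathcal G)\exp(\theta N(\bar C_t+\varepsilon))$. Let $N\to\infty$, then $\varepsilon\to0$ and $t\to1$. Using (26) and $1/|\theta|=1/|s|+1/\kappa$, we obtain
$$\limsup_N\frac{J_N(\theta)}N\le\bar C+\frac{\max(\mathcal I,\mathcal H)}{|\theta|}=\mathcal D(\theta,\omega)+\frac{(\mathcal I-\mathcal H)^+}\kappa+\frac{(\mathcal H-\mathcal I)^+}{|s|}.$$

If $\mathcal I=\mathcal H$ for some $\omega<0$, we are done. Otherwise $\mathcal I-\mathcal H$ has a fixed sign, by continuity. Since $\mathcal D\le J(\theta)\le J(0)$, (26) gives $\mathcal I\le|s|J(0)$ and $\mathcal H\le\kappa J(0)$. If $\mathcal I>\mathcal H$, the excess over $\mathcal D$ is at most $|\omega|J(0)$, and we let $\omega\to0$. If $\mathcal I<\mathcal H$, it is at most $J(0)/|\omega|$, and we let $\omega\to-\infty$. ∎

*Proof of Theorem 3.* Realize the linear control and the risk-neutral control with the same $(x_0,w)$. Each process $(Q^{1/2}x,u)$ is the image of one standard Gaussian sequence under a Hilbert–Schmidt operator into $L^2$. Call these operators $\mathsf T$ and $\mathsf T_0$. In terms of Schatten norms, $\sigma^2=\frac12\|\mathsf T_0\|_4^4$ and
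$$\mathcal R_\theta(C)=-\frac1{2\theta}\log\det(I-\theta\mathsf T^*\mathsf T)\ge\mathbb EC+\frac\theta4\|\mathsf T\|_4^4$$
whenever the risk is finite.

Let $v:=u+B^\top\Pi^\circ x$. By (6) at $s=0$, we have $\mathbb EC=J(0)+\frac12\mathbb E\int|v|^2$. The difference of the two states is driven by $Bv$ through $A-G\Pi^\circ$. Hence
$$\mathbb EC\ge J(0)+c\|\mathsf T-\mathsf T_0\|_2^2.$$
Since $\|\mathsf T_0\|\lesssim1$ and $\|\mathsf T_0\|_2\lesssim\sqrt n$, convexity gives
$$\|\mathsf T\|_4^4\ge\|\mathsf T_0\|_4^4-K\sqrt n\,\|\mathsf T-\mathsf T_0\|_2.$$
Minimizing over $\|\mathsf T-\mathsf T_0\|_2$ proves (14).

The triangle inequality for standard deviations gives $\sigma\ge|\sigma_0-\sigma_1|$. Equality would make $C^\circ$ an affine function of $x_1^\top\Pi_1^\circ x_1$. Then $\mathsf T_0$ would vanish on every deterministic pair of initial state and noise input that produces $x_1=0$. By controllability, such trajectories pass through any prescribed state at any prescribed time $t<1$. This forces $B_t^\top\Pi_t^\circ\equiv0$, contradicting A3.

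The last assertion follows by comparing (14) with (12)–(13). ∎

## IV. Numerical Example

Take $A=Q=0$ and $B=I$ in $\mathbb R^5$, with
$$\Sigma_0=\operatorname{diag}(1,2,2,2,2),\qquad\Sigma_1=\operatorname{diag}(6,1,1,1,1).$$
In each coordinate the risk-neutral control is a Gaussian martingale. Its contribution to $\sigma^2$ is therefore $\int_0^1(1-t)(\operatorname{Var}u_t)^2\,\mathrm dt$. Direct integration gives the following values.

| | $\Pi_t^\circ$ | $S_t^\circ$ | $\sigma_0^2$ | $\sigma_1^2$ | $\sigma^2$ |
|---|---|---|---|---|---|
| Coordinate 1 | $-\frac1{1+t}$ | $(1+t)(1+2t)$ | $\frac52-\log2$ | $\frac92$ | $7-9\log2$ |
| Each of coordinates 2–5 | $\frac1{2-t}$ | $2-t$ | $\frac12+\log2$ | $\frac12$ | $\log2-\frac12$ |
| Total | | | $\frac92+3\log2$ | $\frac{13}2$ | $5-5\log2$ |

Thus $\sigma^2\approx1.534$, while $(\sigma_0-\sigma_1)^2\approx2.41\times10^{-4}$.

Now steer $N$ copies with small $\theta>0$, and let $N\to\infty$. Per copy, every linear controller pays a risk premium of at least $\frac\theta2\sigma^2-O(\theta^2)$ over the risk-neutral value. The thermostat controller pays $\frac\theta2(\sigma_0-\sigma_1)^2+O(\theta^2)$. Both reach the same terminal law, and the first-order premiums differ by a factor of more than 6000.

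## V. Concluding Remarks

Under A1–A3 and for $0<|\theta|\le\theta_0$, the value of LEQG covariance steering is given, up to $O(\log n)$, by the explicit formulas (5) and (8) together with the scalar equation (11). The prescribed terminal law fixes the distribution of the terminal potential, but not its dependence on the noise. Nonlinear feedback can reshape that dependence at little cost, which explains the coefficient $(\sigma_0\mp\sigma_1)^2$ in (13).

We have not shown that the lower bounds remain sharp for $\theta>\theta_0$, or that the logarithmic remainder is necessary. It is also open whether memoryless feedback can achieve the same value.
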